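# On Exact Sampling in Two-Variable Logic with Unbounded Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Pu, Wang and Kuželka showed that the models of a fixed two-variable sentence with counting quantifiers can be sampled in time polynomial in the domain size. The counting thresholds appear in the exponent of their running time, so a constraint such as $\forall x\exists_{=k}y:E(x,y)$ is covered only for constant $k$. We remove this restriction. For every fixed two-variable sentence over unary and binary predicates, we give an exact weighted sampler that runs in expected polynomial time when the thresholds, the nonnegative rational weights and the cardinality constraints are all part of the input. The sentence may also contain linear inequalities and congruences between counts, with fixed coefficients and moduli. This covers majority, percentage and equicardinality quantifiers. We also obtain a fully polynomial randomized approximation scheme for the weighted model count, and a polynomial-time test for the existence of a model of a given size. The sampler never counts models exactly. It runs domain recursion on a closed-form guess for the count, which we prove to lose only a polynomial factor.

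## 1 Introduction

Fix a first-order sentence $\Gamma$. Given a finite domain and weights for the true and false facts of each predicate, the *symmetric weighted first-order model sampling problem* (WFOMS) asks for a random model of $\Gamma$, with probability proportional to its weight. Wang, Pu, Wang and Kuželka [1] solved it in polynomial time for the two-variable fragment $\mathbf{FO}^2$ and for certain counting constraints. They later covered all of $\mathbf C^2$, the extension of $\mathbf{FO}^2$ by counting quantifiers [2]. Their aim was a general method of random generation, in which a logical description of a class of structures yields a sampler for it.

Their motivating example for counting constraints is the class of $k$-regular graphs:
$$\forall x\forall y:(E(x,y)\Rightarrow E(y,x))\ \land\ \forall x:\neg E(x,x)\ \land\ \forall x\exists_{=k}y:E(x,y).$$
This example also shows the limit of the method. The sampler groups elements by the number of neighbors they still need, and the number of groups enters the exponent of the running time. It is therefore polynomial only for constant $k$, whereas the difficult cases of graph generation have growing degrees. Rules that compare two counts are out of reach for the same reason. An example is "whoever has more smoking than non-smoking friends is a smoker".

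### 1.1 Our Contribution

We show that thresholds need not enter the exponent. Let $\mathbf P^2$ be two-variable logic with linear inequalities and congruences between counts (Section 2.1). Theorem 1 states that, for each fixed $\mathbf P^2$ sentence over unary and binary predicates,

- a model can be sampled **exactly in expected polynomial time**;
- the weighted model count has a **fully polynomial randomized approximation scheme** (FPRAS);
- the existence of a model of positive weight on the given domain is decidable in **deterministic polynomial time**.

The input consists of the domain size in unary, the thresholds, nonnegative rational weights and cardinality constraints. The coefficients and moduli of the counting formulas are fixed with the sentence, and the exponent depends on the sentence.

The result is new already for $\mathbf C^2$ with thresholds in the input. It gives, for instance, an exact sampler for decompositions of a complete graph into a fixed number of regular factors of arbitrary degrees.

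We keep the domain recursion of [1], but replace its counting oracle with a closed-form guess. When $j$ elements of a type remain, one recursion step changes the total guessed weight by a factor $1+O(1/j)$ on average. These factors multiply to a polynomial, which rejection sampling can absorb. The estimate holds for sparse and dense relations alike.

### 1.2 Related Work

Lifted sampling began with the universal fragment of $\mathbf{FO}^2$ [3]. The recent $\mathbf C^2$ sampler of Zou et al. [4] draws each model in quadratic time, after a preprocessing phase whose exponent grows with the thresholds. Exact counting algorithms for $\mathbf C^2$ [5], and for its extension by modulo quantifiers [6], have the same dependence, as noted in [6]. With equicardinality or percentage quantifiers, finite satisfiability is undecidable [7, 8]. We know of no earlier lifted sampler for these logics.

Regular graphs of any degree can be sampled almost uniformly by Markov chains [9, 10]. Rapid mixing can be converted into exact sampling [11], and fast exact samplers exist for moderate degrees [12]. We claim no novelty for that special case. For three or more regular factors, we know of no earlier polynomial-time sampler covering all degrees. Hasheminezhad and McKay [13] conjectured an asymptotic count of such decompositions and proved it in several ranges. Our guess has the form of the main term of their formula.

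Several of our tools are borrowed. The recursion is a form of sequential importance sampling [14], which can fail exponentially for irregular margins [15]. Lemma 10 adapts the centered expansion of permanents of Han and Niles-Weed [16]. Averaging over a random order follows Radhakrishnan [17]. Our exchanges are multi-colored versions of Verhelst's two-row move [18], and we analyze them with Graver's decomposition [19]. The final repair uses switchings, as in [20]. Removing an exponentially small error by a rare exhaustive computation is the device of [11].

## 2 Preliminaries

### 2.1 Two-Variable Logic with Presburger Counting

All predicates are unary or binary, and the only variables are $x$ and $y$. Formulas of $\mathbf P^2$ are built from atoms, including equality, using Boolean connectives and the *counting formulas*
$$\sum_i a_i\cdot\#y[\varphi_i]\le\kappa,\qquad \sum_i a_i\cdot\#y[\varphi_i]\equiv\kappa\pmod M,$$
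together with their versions for $\#x$. Each $\varphi_i$ is a $\mathbf P^2$ formula, and $\#y[\varphi]$ is the number of elements $y$ that satisfy $\varphi$. The integers $a_i$ and $M\ge1$ belong to the sentence. The value of each *threshold* $\kappa$ is supplied in the input.

The quantifiers $\exists$, $\forall$, $\exists_{\ge k}$ and $\exists_{=k}$ are special cases.

**Example 1.** The majority rule from the introduction is
$$\forall x:\big(\#y[fr(x,y)\land sm(y)]>\#y[fr(x,y)\land\neg sm(y)]\big)\Rightarrow sm(x).$$

### 2.2 Symmetric Weighted First-Order Model Sampling

An input for a fixed sentence $\Gamma$ consists of:

- a domain size $n\ge1$, in unary;
- integer thresholds, in binary;
- nonnegative rational weights $w(P)$ and $\bar w(P)$ for each predicate $P$;
- a Boolean combination $\Upsilon$ of *cardinality constraints* $|P|\le q$, where $|P|$ is the number of true facts of $P$.

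The weight $\mathrm{wt}(\mathcal A)$ of a structure is the product of $w(P)$ over its true facts and $\bar w(P)$ over its false facts. Let $Z$ be the total weight of the models of $\Gamma\land\Upsilon$ over $[n]=\{1,\dots,n\}$. An *exact sampler* returns each such model with probability $\mathrm{wt}(\mathcal A)/Z$.

Our algorithms use fair random bits. These suffice to draw from explicit rational distributions exactly, in expected polynomial time.

### 2.3 Types and Tables

A *1-type* fixes the truth values of all atoms in the single variable $x$, including those of the form $R(x,x)$. A *2-table* fixes all atoms $R(x,y)$ and $R(y,x)$. A structure is determined by the 1-types of its elements and the 2-tables of its pairs of distinct elements.

### 2.4 Notations

For a nonnegative integer vector $d$, we write $\mathrm{mult}(d)=(\sum_c d_c)!/\prod_c d_c!$ and $p^d=\prod_c p_c^{d_c}$, with $0^0=1$. The letter $K$ denotes a positive constant that may change between occurrences. It depends only on the fixed sentence or template. In particular, it never depends on $n$, on the thresholds, or on the parameter $F$ introduced below.

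## 3 Sampling Algorithm for Constrained Colorings

### 3.1 An Intuitive Example

Suppose that we generate a regular graph by deciding all edges of one vertex at a time. Let $j$ vertices remain, let $u$ still need $r_u$ neighbors, and let $p$ be the density of the missing edges. An exact recursion needs the number of completions. We use instead the guess
$$\big(p^p(1-p)^{1-p}\big)^{\binom j2}\prod_u\binom{j-1}{r_u}.$$
Under this guess, each $u$ joins the next vertex $v$ independently with probability $r_u/(j-1)$, conditioned on exactly $r_v$ of them doing so.

Let $\lambda$ be the total guess after the step, summed over all choices, divided by the guess before it. The probability of producing a given graph is inversely proportional to the product of its factors $\lambda$. We can therefore correct the bias by rejection, provided that this product is not too large and that the recursion often reaches the end.

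Three points require proof: $\lambda$ is typically close to $1$, graphs with a large product can still be generated, and the last few vertices can be completed. They are treated in Sections 3.3–3.4, 3.5 and 3.6, respectively.

### 3.2 A More General Sampling Problem

A *template* consists of:

- a finite set of *classes*;
- a set $C$ of $m$ *colors*, partitioned into sets $C_{st}$ indexed by ordered pairs of classes, with an involution $c\mapsto\bar c$ that maps $C_{st}$ onto $C_{ts}$;
- integer matrices $A_s,A'_s$ for each class $s$, and a modulus $M$;
- a finite set of *labels* $l$, each with an *offset* $o(l)\in\mathbb Z^C$.

A color in $C_{st}$ is said to *leave* $s$.

An *instance* specifies disjoint vertex sets $V_s$, whose union $V$ has size $n$, and the number of vertices of each class that carry each label. It also specifies the right-hand sides of
$$P_s=\{d\in\mathbb Z^C: A_sd\le b_s,\ A'_sd\equiv b'_s\pmod M\}$$
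and a vector $N\in\mathbb N^C$ of *totals*. We require that $N_c=N_{\bar c}$, that $N_c$ is even when $c=\bar c$, and that $\sum_{c\in C_{st}}N_c$ is the number of ordered pairs of distinct vertices in $V_s\times V_t$. For $c$ leaving a nonempty class $s$, put $\nu_c=N_c/|V_s|$.

A *solution* assigns labels $l_u$ with the prescribed multiplicities, and colors $\chi(u,v)\in C_{st}$ to distinct $u\in V_s$ and $v\in V_t$, with $\chi(v,u)=\overline{\chi(u,v)}$. Its *degree vectors* $D_u(c)=|\{v:\chi(u,v)=c\}|$ must satisfy
$$D_u+o(l_u)\in P_s\quad(u\in V_s),\qquad \sum_uD_u=N. \tag{1}$$
Let $\Omega$ be the set of solutions. An instance is *$F$-large* if every $|V_s|$ and every $N_c$ is either $0$ or at least $F$.

**Proposition 1.** *For every template there is a constant $F$ such that the following holds for all $F$-large instances. One can compute in polynomial time a rational number $\Theta$ with $|\Omega|\le\Theta\le(n+1)^K|\Omega|$. If $\Theta>0$, a randomized trial with polynomial expected running time returns each solution with probability exactly $1/\Theta$, and otherwise fails.*

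The rest of this section proves the proposition. For $n=0$ we take $\Theta=1$, so assume $n\ge F\ge2$.

### 3.3 Domain Recursion with Guessed Counts

Let $W\subseteq V$ be a set of *open* vertices, and put $W_s=W\cap V_s$. The other vertices are *closed*. A *$W$-state* consists of labels with the prescribed multiplicities, colors for all pairs not contained in $W$, and a *residual vector* $r_u\in\mathbb N^C$ for each open $u$.

For $u\in W_s$, the vector $r_u$ is supported on colors leaving $s$, and its restriction $r_u^t$ to $C_{st}$ has sum $|W_t\setminus\{u\}|$. The vector $D_u$ now counts the colored pairs at $u$ plus its residual, and we require (1). The $\emptyset$-states are the solutions.

Put $S_c=\sum_{u\in W}r_u(c)$. Then $S_c=S_{\bar c}$, and $S_c$ is even when $c=\bar c$. For $c\in C_{st}$, let $p_c$ be $S_c$ divided by the number of ordered pairs of distinct vertices in $W_s\times W_t$. The *guess* of the state is the positive rational number
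$$\omega=\prod_{c:S_c>0}p_c^{S_c/2}\cdot\prod_{u\in W}\prod_t\mathrm{mult}(r_u^t).$$
Let $H(W)$ be the sum of $\omega$ over all $W$-states. Every solution has guess $1$.

To *close* $v\in W$, we color the pairs $(v,u)$ with $u\in W\setminus\{v\}$, using each color $c$ exactly $r_v(c)$ times. We then decrease $r_u(\chi(u,v))$ by one for each such $u$. If all residuals remain nonnegative, the result is a *child* of the state. Every $(W\setminus\{v\})$-state has exactly one parent.

Let $\lambda$ be the total guess of the children divided by the guess of the parent. If a $W$-state is drawn with probability proportional to $\omega$, then
$$H(W\setminus\{v\})=H(W)\,\mathbb E\lambda. \tag{2}$$

We next measure how evenly the residuals are spread. For $u\in W_s$ and $c$ leaving $s$, put
$$\zeta_{u,c}=\frac{(r_u(c)-S_c/|W_s|)^2}{S_c},\qquad R_c=\sum_{u\in W_s}\zeta_{u,c}.$$
Both are $0$ if $S_c=0$. The *error* of closing $v\in W_s$ is
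$$\xi=\Big(\frac1j+\sum_c\zeta_{v,c}\Big)\Big(1+\sum_cR_{\bar c}\Big),\qquad j=|W_s|,$$
where the sums range over the colors leaving $s$.

**Lemma 1.** *For every state and every open vertex,* $\ 1-K\xi\le\lambda\le\exp(K\xi+K\xi^2\log n)$.

**Lemma 2.** *Fix $W$ and $v\in W_s$, and let $j=|W_s|$. Consider a random $W$-state whose law is invariant under permutations of $W_s$, and put $\sigma_c=\mathbb ES_c$. Suppose that every color $c$ with $\sigma_c>0$ satisfies*
$$\mathbb E\sum_{u\in I}\big(r_u(c)-S_c/|I|\big)^{2\ell}\le K|I|(\mu^\ell+\mu)\quad(1\le\ell\le4), \tag{3}$$
$$\mathbb P[S_c<\sigma_c/8]\le K\sigma_c^{-6}, \tag{4}$$
*where $I$ is the set of open vertices of the class that $c$ leaves, and $\mu=\sigma_c/|I|$. Then*
$$\mathbb E\xi\le\frac Kj,\qquad \mathbb E\xi^2\le\frac K{j^2}+\frac Kj\sum_c\min(\sqrt{\sigma_c},1/\sigma_c),$$
*where $c$ ranges over the colors leaving $s$ with $\sigma_c>0$.*

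The proofs are in Appendices A.2 and A.3.

### 3.4 Balancing Degrees by Exchanges

All vertices of a class obey the same linear constraints. We now show that this forces their degrees to be concentrated. The starting point is Graver's decomposition [19].

**Lemma 3.** *For integer matrices $A,A'$ and a modulus $M$, there is a finite set $\mathcal G$ with the following property. Let $x,x'$ lie in a set $\mathcal X=\{x\in\mathbb Z^h:Ax\le b,\ A'x\equiv b'\pmod M\}$, for any $b,b'$. Then $x'-x$ is a sum of elements of $\mathcal G$, possibly repeated, such that*

1. *each nonzero coordinate of a summand has the sign of that coordinate of $x'-x$;*
2. *$x$ plus the sum of any subcollection of the summands lies in $\mathcal X$.*

*Proof.* Consider the lattice $\{(z,Az):z\in\mathbb Z^h,\ A'z\equiv0\pmod M\}$. Order the nonzero lattice vectors in each orthant by their coordinatewise absolute values. Dickson's lemma gives finitely many minimal vectors. By repeated subtraction, every lattice vector is a sum of minimal vectors of its own orthant. Apply this to $(x'-x,A(x'-x))$. For a partial sum $z$, each coordinate of $A(x+z)$ lies between the corresponding coordinates of $Ax$ and $Ax'$. ∎

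An *exchange* at two vertices $u,v$ of a class $s$ resamples the state within its *orbit*, according to a reference law conditioned on that orbit. We use two kinds.

**Type I.** The reference law is on $W$-states and is proportional to $\omega$, and $u,v\in W_s$. The orbit consists of the states obtainable by swapping $\chi(u,w)$ with $\chi(v,w)$ for any set of closed vertices $w$, optionally swapping the two labels, and splitting $r_u+r_v$ anew. We track $f_u=r_u(c)$ on $I=W_s$.

**Type II.** Fix $J\ge0$. Let $\mathcal N_J$ be the set of all states whose open set $Q$ has exactly $J$ vertices in each nonempty class. The set $Q$ may vary, and $\mathcal N_0=\Omega$. The reference law is uniform on $\mathcal N_J$. The orbit consists of the states obtainable by swapping $\chi(u,w)$ with $\chi(v,w)$ for any set of vertices $w\notin Q\cup\{u,v\}$, and optionally transposing $u$ and $v$ in all the remaining data at once. These data are the labels, membership in $Q$, the residuals, and the colors inside $Q\cup\{u,v\}$. We track $f_u=D_u(c)$ on $I=V_s$.

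Both kinds preserve the degree vectors of all other vertices. Type I also preserves all $S_c$.

**Lemma 4.** *Fix $\ell\ge1$ and a color $c$ leaving $s$. Suppose $|I|\ge2$, and let $\mu$ be the average of $f$ over $I$.*

*(a) The sum $f_u+f_v$ is constant on each orbit, and $\mathbb E[(f_u-f_v)^{2\ell}\mid\text{orbit}]\le K(f_u+f_v)^\ell$.*

*(b) Under the reference law, conditioned on all $S_c$ in the case of type I,*
$$\mathbb E\sum_{u\in I}(f_u-\mu)^{2\ell}\le K|I|(\mu^\ell+\mu).$$

*(c) For type II with $J=0$, the same bound holds after $Kn^2$ or more exchanges, starting from any solution. Each exchange is made at a uniform pair in a uniform nonempty class.*

*The constants may depend on $\ell$ and, for type II only, on $J$.*

The proof is in Appendix A.4.

### 3.5 The Sampling Algorithm

Fix an order on $V$ that lists the classes one after another. Closing the vertices in this order gives each solution $G$ a unique sequence of ancestors. Let $\Phi(G)$ be the product of the factors $\lambda$ along this sequence.

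Call a solution *balanced* if, for every $\ell\le12$ and every color $c$ leaving a nonempty class $s$,
$$\sum_{u\in V_s}(D_u(c)-\nu_c)^{2\ell}\le K_1|V_s|(\nu_c^\ell+\nu_c).$$
We choose the constant $K_1$ so that the exchanges of Lemma 4(c) end in a balanced solution with probability at least $1/2$. Markov's inequality makes this possible. A *shuffle* renames the vertices by a uniformly random permutation within each class.

**Lemma 5.** *There is an integer constant $K_2$ such that the shuffle $G'$ of any balanced solution $G$ satisfies $\mathbb E\log\Phi(G')\le K_2\log n$.*

*Proof.* Consider the step that closes a vertex of class $s$ when $j$ of its vertices are open. Up to renaming, the state is obtained from $G$ by opening a uniform $j$-subset $W_s$ of $V_s$ and all later classes. We verify the hypotheses of Lemma 2 for a color $c$ with $\sigma=\sigma_c>0$.

Given that $u$ is open, $r_u(c)$ is hypergeometric or constant, with mean $\theta D_u(c)$. Here $\theta\in[0,1]$ does not depend on $u$, and $\mu=\theta\nu_c$. Hoeffding's comparison with the binomial law [21] bounds its $2\ell$-th central moment by $K((\theta D_u(c))^\ell+\theta D_u(c))$. By balance, the average of $D_u(c)^\ell$ over the class is at most $K(\nu_c^\ell+\nu_c)$. Since $\theta^\ell(\nu_c^\ell+\nu_c)\le\mu^\ell+\mu$, another use of balance gives
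$$\mathbb E\sum_{u\in I}(r_u(c)-\mu)^{2\ell}\le K|I|(\mu^\ell+\mu)\qquad(\ell\le12). \tag{5}$$
Centering at $S_c/|I|$ instead costs a factor of at most $4^\ell$. This proves (3).

For (4), we may assume that $\sigma\ge1$. We may also assume that $c$ leaves $s$, because $S_c=S_{\bar c}$ is constant if neither color does.

Suppose that $\sigma>j^2$, so that $\mu>\sqrt\sigma$. If $S_c<\sigma/8$, the sum in (5) with $\ell=12$ is at least $j(7\mu/8)^{24}$. This has probability at most $K\mu^{-12}\le K\sigma^{-6}$.

Suppose that $\sigma\le j^2$, and put $\tau=j/(2|V_s|)$. Couple $W_s$ with a subset that includes each vertex of $V_s$ independently with probability $\tau$. We can arrange that this subset lies in $W_s$ except with probability $e^{-j/6}$. Let $X$ be the value of $S_c$ with this subset in place of $W_s$. Then $\mathbb EX\ge\sigma/4$.

Janson's inequality [22] states that $\mathbb P[X\le\mathbb EX/2]\le\exp(-(\mathbb EX)^2/(8\bar\Delta))$. Here $\bar\Delta$ sums the joint inclusion probabilities of all ordered pairs of counted pairs that share a vertex of $V_s$, equal pairs included. If $c\notin C_{ss}$, then $\bar\Delta=\tau\sum_uD_u(c)^2$. If $c\in C_{ss}$, then
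$$\bar\Delta\le2\tau^2N_c+\tau^3\sum_u(D_u(c)+D_u(\bar c))^2.$$
In both cases balance gives $\bar\Delta\le K(\sigma+\sigma^2/j)$. Hence
$$\mathbb P[S_c<\sigma/8]\le2e^{-\min(\sigma,j)/K}\le2e^{-\sqrt\sigma/K},$$
which proves (4).

Finally, sum the bounds of Lemma 2 over $j$. For a fixed color leaving $s$, the value $\sigma_c$ is proportional to $j$ or to $j(j-1)$. Grouping $j$ into dyadic intervals shows that $\sum_jj^{-1}\min(\sqrt{\sigma_c},1/\sigma_c)\le K$. Over all steps, we obtain $\sum\mathbb E\xi\le K\log n$ and $\sum\mathbb E\xi^2\le K$. Lemma 1 completes the proof. ∎

Put $B=3n^{K_2}$, and call a solution *light* if $\Phi(G)\le B$. Let $\mathcal K$ be the Markov kernel on $\Omega$ that applies a shuffle, then the exchanges of Lemma 4(c), and then another shuffle. A shuffle and a single random exchange both have symmetric transition matrices, so $\mathcal K$ is symmetric.

If $H(V)=0$, there are no solutions and we take $\Theta=0$. Otherwise we use the following procedure, with $T=K_3n^5$ for a sufficiently large integer constant $K_3$.

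> **Algorithm 1** (GuessedDRSampler)
>
> 1. Draw a $V$-state with probability $\omega/H(V)$.
> 2. For each vertex in order, compute $\lambda$. Fail if $\lambda=0$. Otherwise close the vertex, choosing a child with probability proportional to $\omega$.
> 3. Let $G_0$ be the resulting solution. Fail if it is not light. Otherwise continue with probability $\Phi(G_0)/B$, and fail with the remaining probability.
> 4. Choose $t$ uniformly from $\{0,\dots,T-1\}$, and take $t$ steps $G_1,\dots,G_t$ of $\mathcal K$.
> 5. Fail if any of $G_1,\dots,G_t$ is light. Otherwise return $G_t$.

Lines 4 and 5 recover the solutions that are not light. They implement Kac's description of a stationary measure by excursions from a set.

**Lemma 6.** *Algorithm 1 runs in expected polynomial time. It returns each $G\in\Omega$ with probability $(1-\varepsilon_G)/(H(V)BT)$, where $0\le\varepsilon_G\le2^{-n^3}$.*

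*Proof.* Line 1 and the value $H(V)$ are handled by dynamic programming over the vertices, keeping running totals of colors and labels. In line 2, all children have the same totals $S$, and their guesses factor over the remaining vertices. The same kind of dynamic program therefore applies. An exchange is sampled by enumerating the vector $x$ of Appendix A.4 and then choosing the swapped vertices uniformly. All these vectors have bounded dimension and entries at most $n^2$. All probabilities have polynomial bit length.

The probabilities in lines 1 and 2 telescope, so these lines produce $G$ with probability $1/(H(V)\Phi(G))$. In particular, $\log(H(V)\Phi(G))\ge0$. Each light solution passes line 3 with probability $1/(H(V)B)$.

Since $\mathcal K$ is symmetric, we can reverse the path in line 4. The algorithm thus returns $G$ with the stated probability, where $\varepsilon_G$ is the probability that the chain started at $G$ visits no light solution at times $0,\dots,T-1$.

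Put $h=\log H(V)+K_2\log n$, and note that $h\le Kn^2$. For a shuffled balanced solution, Lemma 5 and Markov's inequality give $\log(H(V)\Phi)\le h+1$ with probability at least $1/(h+1)$. Such a solution is light. So a step of $\mathcal K$ from any solution reaches a light one with probability at least $1/(Kn^2)$. The bound on $\varepsilon_G$ follows. ∎

We now remove the error $\varepsilon_G$. Put $\eta=2^{-n^3}$ and $\Theta=3H(V)BT$. Lemma 6 implies $|\Omega|\le2H(V)BT$. The trial of Proposition 1 has three branches.

- With probability $1/3$, run Algorithm 1.
- With probability $2\eta/3$, compute every $\varepsilon_G$ from the full transition matrix of $\mathcal K$. Return each $G$ with probability $\varepsilon_G/(2\eta H(V)BT)$, and otherwise fail. These probabilities sum to at most $1$.
- With the remaining probability, fail.

Each solution is returned with probability exactly $1/\Theta$. The second branch takes time $2^{O(n^2)}$, so its contribution to the expected time is bounded. It remains to show that the trial succeeds often enough.

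### 3.6 The Success Probability

We first show that the guess loses only a polynomial factor until a bounded number of vertices remain open.

**Lemma 7.** *There is a constant $J\ge2$, depending only on the template, such that $H(Q)\ge n^{-K}H(V)$ whenever $Q$ has exactly $J$ vertices in each nonempty class.*

*Proof.* Suppose that $H(W)>0$ and that every nonempty class has at least two open vertices. Draw a $W$-state with probability proportional to $\omega$, and condition on all $S_c$. Then (4) is trivial, and (3) is Lemma 4(b) for type I.

By Lemmas 1 and 2, closing a vertex of a class with $j$ open vertices gives $\mathbb E\lambda\ge1-K_4/j$, where $K_4$ depends only on the template. Take $J\ge\max(2,2K_4)$. For $j>J$, this lower bound is at least $e^{-2K_4/j}$. Close the vertices outside $Q$ one at a time and multiply the identities (2). ∎

Fix this $J$. From now on, constants may depend on $J$. We choose $F$ last, sufficiently large compared with all of them.

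To finish a state in $\mathcal N_J$, we will make a bounded number of changes to it. The next lemma lets us install a required color without violating (1).

**Lemma 8.** *Consider a state in $\mathcal N_J$ with open set $Q$. Let $z\in Q$ and $y\notin Q$ have the same class, and let $X$ be a set of at most two further closed vertices. Call each $w\notin Q\cup X\cup\{y\}$ a column, of kind $(\chi(z,w),\chi(y,w))$. If the kind of a column $w$ occurs more than $K$ times, then swapping $\chi(z,\cdot)$ and $\chi(y,\cdot)$ on some set of at most $K$ columns, including $w$, gives another state.*

*Proof.* Write $\hat D_u=D_u+o(l_u)$, and let $s$ be the common class. For $a\ne b$, let $T_{ab}$ be the number of columns of kind $(a,b)$. With $\mathbf 1_a$ denoting a unit vector,
$$\hat D_y-\hat D_z=\sum_{a\ne b}T_{ab}(\mathbf 1_b-\mathbf 1_a)+\beta.$$
The vector $\beta$ accounts for the offsets, the residual and the boundedly many other pairs, so it belongs to a fixed finite set.

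Let $\mathcal X$ consist of the integer vectors $(x,x_0)$ with $0\le x\le T$ and $0\le x_0\le1$ such that
$$\hat D_z+\delta\in P_s\quad\text{and}\quad\hat D_y-\delta\in P_s,\qquad\text{where }\delta=\sum x_{ab}(\mathbf 1_b-\mathbf 1_a)+x_0\beta.$$
This set contains $0$ and $(T,1)$. By Lemma 3, $(T,1)$ is a sum of bounded vectors that each lie in $\mathcal X$. Exactly one of them has $x_0=1$.

If $T_{ab}$ exceeds their bound, some summand has $x_0=0$ and $x_{ab}\ge1$. Swap the numbers of columns that it prescribes, choosing $w$ as one of them. The degree vectors of all other vertices are unchanged, and so are the totals. If the two colors at $w$ are equal, swapping $w$ alone suffices. ∎

**Lemma 9.** *If $F$ is sufficiently large, then $|\Omega|\ge n^{-K}|\mathcal N_J|$.*

*Proof.* For each unordered pair $\{s,t\}$ of nonempty classes, with $s=t$ allowed, choose a color of $C_{st}$ with the largest total. Call it and its reverse *background* colors. A background color $b\in C_{st}$ has $\nu_b\ge|V_t|/(2m)\ge F/(2m)$. A vertex $u$ is *poor* if $D_u(b)<\nu_b/8$ for some background color $b$ leaving its class.

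*Step 1: typical states.* We claim that at least half of the states in $\mathcal N_J$ satisfy, for every color $c$,
$$\max_uD_u(c)\le KN_c/\sqrt F,\qquad\sum_{u\text{ poor}}D_u(c)\le KN_c/F. \tag{6}$$
Take a uniform state and a color $c$ leaving $s$ with $N_c\ge F$. Lemma 4(b) gives $\mathbb E\sum_{u\in V_s}(D_u(c)-\nu_c)^2\le KN_c$. Since $\nu_c\le N_c/F$, Markov's inequality gives the first bound with any desired constant probability.

For the second bound, fix a background color $b$ leaving $s$ and distinct $u,v\in V_s$. We estimate $\mathbb E[D_u(c);\,D_u(b)<\nu_b/8]$ by conditioning on the orbit at $u,v$.

On an orbit with $D_u(b)+D_v(b)\ge\nu_b/2$, the event $D_u(b)<\nu_b/8$ forces $|D_u(b)-D_v(b)|$ to be at least half of that sum. By Lemma 4(a), it has probability at most $K/\nu_b$. The quantity $D_u(c)+D_v(c)$ is constant on orbits and has mean $2\nu_c$. So these orbits contribute at most $K\nu_c/\nu_b$.

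On all other orbits, $D_v(b)<\nu_b/2$. By symmetry and Chebyshev's inequality, they contribute at most
$$\frac{N_c}{|V_s|(|V_s|-1)}\,\mathbb E\,\big|\{v'\in V_s:D_{v'}(b)<\nu_b/2\}\big|\le K\nu_c/\nu_b.$$
Summing over $u$ and $b$ and applying Markov's inequality proves the claim.

*Step 2: a switching.* Take a state satisfying (6) and a color $c$ with $N_c>0$. At least $N_c/2$ ordered pairs of color $c$ have both ends closed and not poor. By the degree bound, they contain a matching of size at least $\sqrt F/K$.

We will change only boundedly many pairs in total. So a matching of this order of size survives throughout. Moreover, each of its ends keeps at least $|V_t|/(32m)$ closed neighbors in each background color that leads from its class to a class $t$.

Suppose that $z\in Q_s$ has a residual unit of color $c\in C_{st}$, and that $z'\in Q_t$ has a different residual unit of color $\bar c$. We allow $z=z'$. Let $b\in C_{st}\setminus\{c\}$ be a background color. We show how to replace these two units by $b$ and $\bar b$.

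Let $(u_i,v_i)$ be the matching of color $c$. For each $i$, there are at least $|V_s||V_t|/K$ pairs of distinct closed vertices $y\in V_s$ and $y'\in V_t$, outside $\{u_i,v_i\}$, with
$$\chi(y,v_i)=\chi(u_i,y')=b.$$
Hence one pair $(y,y')$ works for at least $\sqrt F/K$ indices. At least $\sqrt F/K$ of these indices also agree on $\chi(z,v_i)$ and on $\chi(z',u_i)$. Choose one of them and call its pair $(u,v)$.

Apply Lemma 8 to $z,y$ and the column $v$, with $X=\{u,y'\}$. This makes $\chi(z,v)=b$. It changes boundedly many pairs, none of which contains $u$. We can therefore apply Lemma 8 to $z',y'$ and the column $u$, with $X=\{v,y\}$. This makes $\chi(u,z')=b$ and preserves $\chi(z,v)=b$ and $\chi(u,v)=c$.

Now recolor
$$\chi(z,v)=\chi(u,z')=c,\qquad\chi(u,v)=b,$$
and replace the two residual units by $b$ and $\bar b$. This last operation preserves every degree vector.

*Step 3: completion.* Residual units can be paired off because $S_c=S_{\bar c}$, and $S_c$ is even when $c=\bar c$. Boundedly many switchings therefore turn all of them into background colors. Between two different classes, and inside a class whose background color satisfies $b=\bar b$, we can now give every open pair its background color.

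Inside a class with $b\ne\bar b$, fix any coloring of the open pairs by $b$ and $\bar b$. It uses as many units of $b$ in total as the residuals provide. If some $z$ has too many units of $b$, then some $z'$ has too few, and so has a unit of $\bar b$. A switching exchanges these two units. After boundedly many such steps, the residuals agree with the fixed coloring.

We have turned at least half of $\mathcal N_J$ into solutions. The original state is determined by the solution, the set $Q$, the residuals, and the old colors of boundedly many pairs. Hence each solution arises at most $n^K$ times. ∎

*Proof of Proposition 1.* Section 3.5 constructed $\Theta$ and the trial, and showed that $|\Omega|\le\Theta$. Let $Q$ be as in Lemma 7. The guess of a $Q$-state is at most a constant, so $|\mathcal N_J|\ge H(Q)/K$. Lemmas 7 and 9 give $|\Omega|\ge n^{-K}H(V)$. Since $B$ and $T$ are polynomial in $n$, it follows that $\Theta\le(n+1)^K|\Omega|$. ∎

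## 4 A Lifted Sampler for $\mathbf P^2$ with Cardinality Constraints

### 4.1 From Sentences to Colorings

Fix a $\mathbf P^2$ sentence $\Gamma$. After interchanging $x$ and $y$ where necessary, regard each counting subformula as a property of one element. A *class* consists of a 1-type, a claimed truth value for each inequality subformula, and a claimed residue for the left-hand side of each congruence subformula. A *color* is a triple $(s,\pi,t)$ of two classes and a 2-table. Its reverse is $(t,\pi',s)$, where $\pi'$ is $\pi$ with the variables interchanged.

Every subformula is a Boolean combination of atoms and counting formulas. Its claimed truth value at a pair of distinct elements is thus determined by their color. Its claimed value at $(u,u)$ is determined by the class of $u$. Consequently, each count evaluated from the claims at $u$ is an affine function of $D_u$, with bounded integer coefficients.

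The claims of an element of class $s$ agree with these counts exactly when $D_u$ lies in a set $P_s$ of the form used in Section 3.2. A false inequality becomes the reverse inequality with threshold $\kappa+1$, and the congruences can be brought to a common modulus. The thresholds affect the right-hand sides but not the matrices.

By induction on nesting depth, every structure has exactly one assignment of classes for which all claims agree with the counts, namely the true one. We keep only the classes that claim $\Gamma$, and treat the finitely many possible sets of kept classes as separate templates. The models of $\Gamma$ then correspond bijectively to the assignments of classes and colors with $D_u\in P_s$ for all $u$ of class $s$. The weight of a model and all cardinalities $|P|$ depend only on the class sizes and the color totals.

### 4.2 Partitioning the Domain

Proposition 1 does not apply to small classes or rare colors. We isolate these in a bounded set of elements.

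For $k\ge0$, consider the template whose labels are the tuples in $C^k$. A label records the colors from an element to $k$ distinguished elements, and its offset counts these colors. Let $F(k)$ be a constant given by Proposition 1 for this template. A set $X\subseteq[n]$ is a *core* of a model if, after deleting $X$, every class size and every color total is either $0$ or at least $F(|X|)$.

Every model has a core of size at most some constant $k^*$. To see this, start with $X=\emptyset$. While some class or color violates the condition, add all its remaining elements or endpoints to $X$. This adds fewer than $2F(|X|)$ elements and removes that class or color permanently. The number of rounds is thus at most the number of classes plus the number of colors.

A *profile* specifies:

- a set $X$ of size at most $k^*$, with its classes and internal colors;
- the class sizes and color totals outside $X$;
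- the number of elements of each class outside $X$ that carry each label.

There are polynomially many consistent profiles. A profile determines the degree vectors of the elements of $X$, the truth of $\Upsilon$, and the weight of the model. Call it *admissible* if the elements of $X$ satisfy their constraints, $\Upsilon$ holds, and the instance outside $X$ is $F(|X|)$-large.

For an admissible profile $\rho$, let $w_\rho$ be its weight. Let $m_\rho$ be the number of partitions of $[n]\setminus X$ into classes of the specified sizes. Each partition gives the same instance up to renaming. Let $\Theta_\rho$ be its number from Proposition 1, and put
$$\widetilde Z=\sum_\rho w_\rho m_\rho\Theta_\rho.$$

### 4.3 The Main Result

> **Algorithm 2** (one trial for $\Gamma\land\Upsilon$)
>
> 1. Choose an admissible profile $\rho$ with probability $w_\rho m_\rho\Theta_\rho/\widetilde Z$.
> 2. Choose uniformly a partition of $[n]\setminus X$ with its class sizes.
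> 3. Run the trial of Proposition 1, and fail if it fails.
> 4. Return the resulting model if $X$ is its lexicographically first core of size at most $k^*$. Otherwise fail.

Line 4 removes multiple representations, as in the Karp–Luby method [23].

**Theorem 1.** *Fix a $\mathbf P^2$ sentence over unary and binary predicates. For inputs as in Section 2.2, the following hold.*

1. *One can compute in deterministic polynomial time a rational $\widetilde Z$ with $Z\le\widetilde Z\le(n+1)^KZ$. In particular, one can decide whether $Z>0$.*
2. *If $Z>0$, there is an exact sampler with polynomial expected running time.*
3. *One can approximate $Z$ within a factor $1\pm\varepsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\varepsilon$.*

*Proof.* Triples consisting of an admissible profile, a partition and a solution correspond bijectively to models of $\Gamma\land\Upsilon$ with a distinguished core of size at most $k^*$. Each model has between $1$ and $(n+1)^{k^*}$ such cores. Proposition 1 therefore gives part 1.

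Suppose that $Z>0$. Lines 1–3 produce each triple with probability $w_\rho/\widetilde Z$. Line 4 keeps exactly one triple per model, and it runs in polynomial time because $k^*$ is constant. So a trial returns each model $\mathcal A$ with probability $\mathrm{wt}(\mathcal A)/\widetilde Z$. It succeeds with probability $Z/\widetilde Z\ge(n+1)^{-K}$. Repeating it until it succeeds proves part 2.

For part 3, multiply $\widetilde Z$ by the success frequency in $K(n+1)^K\varepsilon^{-2}$ trials, and apply Chebyshev's inequality. Stopping after a large constant times the polynomial bound on the expected time changes the failure probability by an arbitrarily small constant. ∎

**Corollary 1.** *Fix $r$. Given $n$ in unary and degrees $k_1,\dots,k_r$, the decompositions of the complete graph on $[n]$ into spanning regular subgraphs of these degrees have an FPRAS. If there is such a decomposition, one can be sampled exactly uniformly in expected polynomial time.*

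*Proof.* Use symmetric irreflexive predicates $E_1,\dots,E_r$ that partition the pairs of distinct elements, together with the conjuncts $\forall x\exists_{=k_i}y:E_i(x,y)$. ∎

**Corollary 2.** *Every fixed Markov logic network whose hard and soft formulas belong to $\mathbf P^2$ has an FPRAS for its partition function, and an exact sampler with polynomial expected running time when that function is positive. The thresholds and the nonnegative rational multiplicative weights may be part of the input.*

*Proof.* As in [1], introduce a predicate equivalent to each soft formula and give it the weight of that formula. A soft sentence is represented by a unary predicate that holds on exactly one element if the sentence is true and on none otherwise. We also mark exactly one element by a further predicate and require the first predicate to imply it, which multiplies every weight by the same factor $n$. ∎

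**Remark 1.** It matters that the thresholds are shared by the elements. If every element has its own thresholds, a fixed sentence expresses the reconstruction of a three-colored grid from its row and column counts. Even deciding whether such a grid exists is NP-hard [24].

## 5 Conclusion and Future Work

Two-variable logic remains liftable under sampling when its counting thresholds grow with the domain and when its formulas compare counts linearly. Exact lifted counting is not needed for this. A closed-form guess, corrected by rejection, suffices.

The exponent in our bound depends on the sentence and is large. We have not implemented the algorithm, and a practical version remains to be found. We also leave open whether the coefficients and moduli can be made part of the input, and whether the weighted model count of $\mathbf P^2$ can be computed exactly in polynomial time.

## A Appendix

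### A.1 A Permanent Estimate

Let $q_1,\dots,q_k$ be probability vectors on at most $m$ colors. Let $\bar q$ be their average, and discard the colors with $\bar q(c)=0$. Let $d$ be a nonnegative integer vector on the remaining colors, with sum $k$. Let $(c_1,\dots,c_k)$ be a uniformly random sequence in which each $c$ occurs $d_c$ times. Define
$$\varrho=\mathbb E\prod_{u=1}^k\frac{q_u(c_u)}{\bar q(c_u)},\qquad\alpha_c=\frac1{k^2}\sum_u\Big(\frac{q_u(c)}{\bar q(c)}-1\Big)^2,$$
$$\vartheta=\sum_c\big(|d_c-k\bar q(c)|+\sqrt{d_c}\big)\sqrt{\alpha_c}.$$

**Lemma 10.** *Always $\varrho\le(k+1)^m$. If $\vartheta\le e^{-3}/2$, then $|\varrho-1|\le2e^6\vartheta^2$.*

*Proof.* The coefficient of $z^d$ in $\prod_u\langle q_u,z\rangle$ is $\mathrm{mult}(d)\,\bar q^d\varrho$. At $z_c=d_c/(k\bar q(c))$, the product is at most $\langle\bar q,z\rangle^k=1$, by the inequality of arithmetic and geometric means. Hence $\varrho\cdot\mathrm{mult}(d)(d/k)^d\le1$. The second factor is the largest probability of a multinomial law with at most $(k+1)^m$ outcomes. This proves the first bound.

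For vectors $f_1,\dots,f_\ell\in\mathbb R^k$, let $[f_1,\dots,f_\ell]$ be the sum of $\prod_if_i(u_i)$ over all tuples of distinct indices. If each $f_i$ has coordinate sum zero, then
$$\big|[f_1,\dots,f_\ell]\big|\le(e\ell)^{\ell/2}\prod_i\|f_i\|_2. \tag{7}$$
To prove this, normalize the $f_i$ to be unit vectors. The bracket is the coefficient of $z_1\cdots z_\ell$ in $\prod_u(1+\sum_iz_if_i(u))$. Use $|1+t|^2\le\exp(2\operatorname{Re}t+|t|^2)$ and the zero sums. On the torus $|z_i|=\ell^{-1/2}$, the product has modulus at most $\exp(\frac12\|\sum_iz_if_i\|_2^2)\le e^{\ell/2}$. Cauchy's coefficient estimate gives (7).

Put $\epsilon_c(u)=q_u(c)/\bar q(c)-1$. Each $\epsilon_c$ has sum zero and norm $k\sqrt{\alpha_c}$, and $\sum_c\bar q(c)\epsilon_c=0$. So the vector $a=\sum_c(d_c/k)\epsilon_c$ has sum zero and satisfies $\|a\|_2\le\sum_c|d_c-k\bar q(c)|\sqrt{\alpha_c}$.

Fix one sequence $(c_i)$ with the prescribed multiplicities, and put $g_c(i)=\mathbf 1[c_i=c]-d_c/k$. Then $g_c$ has sum zero, $\|g_c\|_2\le\sqrt{d_c}$, and
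$$\epsilon_{c_i}(u)=a(u)+\sum_c\epsilon_c(u)g_c(i). \tag{8}$$
For a uniform permutation $\pi$, we have $\varrho=\mathbb E\prod_u(1+\epsilon_{c_{\pi(u)}}(u))$. Expand this as $\sum_\ell\varrho_\ell$, according to the number $\ell$ of factors $\epsilon$. Then $\varrho_0=1$ and $\varrho_1=\sum_ua(u)=0$.

Write $\varrho_\ell$ as $1/\ell!$ times a sum over ordered tuples of distinct indices, and expand each factor by (8). A term with $b$ factors of the second kind is a bracket of $\ell$ vectors from $\{a,\epsilon_c\}$, times a bracket of $b$ vectors $g_c$, divided by $k(k-1)\cdots(k-b+1)$. This denominator is at least $(k/e)^b$. By (7),
$$|\varrho_\ell|\le\frac{(e\ell)^\ell}{\ell!}\Big(\|a\|_2+\frac ek\sum_c\|\epsilon_c\|_2\|g_c\|_2\Big)^\ell\le(e^3\vartheta)^\ell.$$
Summing over $\ell\ge2$ completes the proof. ∎

### A.2 Proof of Lemma 1

Let $v\in W_s$ and $j=|W_s|$. For colors leaving $s$ with $S_c>0$, put $d_c=r_v(c)$ and $\delta_c=d_c-S_c/j$. Put $z=\sum_c\delta_c^2/S_c$, so that $z\le\xi$.

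Let $\xi_0$ be a sufficiently small constant. If $\xi\le\xi_0$, then $j\ge3$ and
$$d_c\le S_c(1/j+\sqrt\xi)\le S_c/4. \tag{9}$$
If $\xi>\xi_0$, the lower bound of the lemma is trivial, and so is the upper bound when $\lambda=0$. We may thus assume that (9) holds or that a child exists. In either case, the totals $S'_c$ after the step are nonnegative.

The ratio $\lambda$ is a product of one factor for each class $t$ with $k=|W_t\setminus\{v\}|>0$. In that factor, restrict $d$ to $C_{st}$. For $u\in W_t\setminus\{v\}$, put $q_u(c)=r_u(\bar c)/|W_s\setminus\{u\}|$. Giving $(v,u)$ the color $c$ multiplies the multinomial coefficient of $u$ by $q_u(c)$, and the multinomial coefficient of $v$ disappears. The factor is therefore
$$(\gamma'/\gamma)\,\bar q^d\,\varrho.$$
Here $\varrho$ is as in Lemma 10, and $\gamma,\gamma'$ are the products of $p_c^{S_c/2}$ over $C_{st}\cup C_{ts}$ before and after the step. Let $p'$ be the new densities on $C_{st}$, and let $h$ be the new number of ordered open pairs from $s$ to $t$. We will use
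$$0\le h\,\mathrm{KL}(p'\|p)\le\sum_c\frac{(S'_c-hp_c)^2}{hp_c}.$$

*Case $t\ne s$.* Here $\bar q=p$. For $j\ge2$, we have $S'_c-hp_c=-\delta_c$ and $hp_c=S_c(j-1)/j$. Thus
$$(\gamma'/\gamma)\bar q^d=\exp(h\,\mathrm{KL}(p'\|p))\in[1,e^{2z}].$$
For $j=1$, the left-hand side equals $1$. Moreover, $d_c-k\bar q(c)=\delta_c$ and $\alpha_c=R_{\bar c}/S_c$.

*Case $t=s$.* If $j=2$, the whole factor is at most $2$, and $\xi\ge1/2$. Suppose that $j\ge3$. Now $S'_c-hp_c=-\delta_c-\delta_{\bar c}$ and $hp_c=S_c(j-2)/j$. Also $\bar q(c)=(S_c-d_{\bar c})/(j-1)^2$. Therefore
$$(\gamma'/\gamma)\bar q^d=\exp\big(\tfrac h2\mathrm{KL}(p'\|p)\big)\prod_c(1-\theta_c)^{d_c},\qquad\theta_c=\frac j{j-1}\cdot\frac{\delta_{\bar c}}{S_c}.$$
The exponential lies in $[1,e^{6z}]$. Since the $\delta_c$ sum to zero over $C_{ss}$,
$$\Big|\sum_cd_c\theta_c\Big|=\frac j{j-1}\Big|\sum_c\frac{\delta_c\delta_{\bar c}}{S_c}\Big|\le2z,\qquad\sum_cd_c\theta_c^2\le4z.$$
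The product is consequently at most $e^{2z}$. If $\xi\le\xi_0$, then $|\theta_c|\le1/2$, and $\log(1-\theta)\ge-\theta-\theta^2$ shows that the product is at least $e^{-6z}$. Moreover, $d_c-k\bar q(c)=\delta_c+\delta_{\bar c}/(j-1)$, and (9) gives
$$\alpha_c\le\frac{S_cR_{\bar c}}{(S_c-d_{\bar c})^2}\le\frac{2R_{\bar c}}{S_c}.$$

It remains to bound $\varrho$. Since $d_c$ is a nonnegative integer, $d_c\le2S_c/j+4\delta_c^2$. If $\xi\le\xi_0$, both cases therefore give $\vartheta^2\le K\xi$. Lemma 10 yields $|\varrho-1|\le K\xi$, and hence $|\lambda-1|\le K\xi$. If $\xi>\xi_0$, the first bound of Lemma 10 gives $\lambda\le e^{K\xi}n^K\le\exp(K\xi+K\xi^2\log n)$. ∎

### A.3 Proof of Lemma 2

Fix a color, omit its subscript, and put $\Delta_u=r_u-S/|I|$. For $(a,b)\in\{(1,4),(2,2)\}$, let $X=(\sum_u\zeta_u^a)^b$. This is zero when $S=0$.

Always $R\le S$. The event $0<S<\sigma/8$ requires $\sigma>8$, and on it $X\le\sigma^4$. By (4), it contributes at most $K\sigma^{-2}$ to $\mathbb EX$.

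Now suppose that $S\ge\max(1,\sigma/8)$. If $\mu\ge1$, Hölder's inequality gives $X\le K\sigma^{-4}|I|^{b-1}\sum_u\Delta_u^8$. By (3), the contribution is at most $K|I|^{b-4}$.

If $\mu<1$, apply Hölder's inequality with the weights $|\Delta_u|$, whose sum is at most $2S$. This gives
$$X\le KS^{b-5}\sum_u|\Delta_u|^{9-b}\le KS^{b-5}\sum_u(\Delta_u^2+\Delta_u^8).$$
By (3), the contribution is at most $K\sigma\max(1,\sigma)^{b-5}$. Altogether,
$$\mathbb ER^4\le K,\qquad\mathbb E\Big(\sum_u\zeta_u^2\Big)^2\le K\big(|I|^{-2}+\min(\sigma,\sigma^{-2})\big). \tag{10}$$

By invariance, we may average over $v\in W_s$. Thus
$$\mathbb E\xi=\frac1j\,\mathbb E\Big(1+\sum_cR_c\Big)\Big(1+\sum_cR_{\bar c}\Big),$$
$$\mathbb E\xi^2\le K\,\mathbb E\Big(\frac1{j^2}+\frac1j\sum_{c,u}\zeta_{u,c}^2\Big)\Big(1+\sum_cR_{\bar c}\Big)^2.$$
Both claims follow from (10) and the Cauchy–Schwarz inequality. ∎

### A.4 Proof of Lemma 4

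*(a)* We describe the members of an orbit by a vector $x$ of bounded dimension, with $0\le x\le T$. It has the following coordinates.

- For each two distinct colors $a,b$, let $T_{ab}$ count the swappable vertices $w$ with $\{\chi(u,w),\chi(v,w)\}=\{a,b\}$. The coordinate $x_{ab}$ counts those with $\chi(u,w)=a$.
- For type I, each color $a$ has a coordinate $x_a=r_u(a)$, with $T_a=r_u(a)+r_v(a)$.
- One coordinate with $T_i=1$ records the optional swap of labels (type I) or of the remaining data (type II). It is omitted if that swap changes nothing.

The permitted vectors form a set $\mathcal X$ as in Lemma 3. Its matrices come from a fixed finite list, because the optional swap changes $D_u+o(l_u)$ by a bounded vector. Transposing $u$ and $v$ shows that $\mathcal X$ is invariant under $x\mapsto T-x$. The law of $x$ on $\mathcal X$ is proportional to $\prod_i\binom{T_i}{x_i}$. For the residual coordinates, this follows from the factors $1/(r_u(a)!\,r_v(a)!)$ in $\omega$.

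Put $y=2x-T$, and apply Lemma 3 to $x$ and $T-x$. Let $K_0=|\mathcal G|\max_{g\in\mathcal G}\|g\|_\infty$. If $|y_i|\ge2K_0t$ for an integer $t\ge1$, then some $g$ with $g_i\ne0$ occurs at least $2t$ times in the decomposition of $-y$. Hence $x+tg\in\mathcal X$. This move takes every coordinate of $y$ toward zero without crossing it, and it reduces $|y_i|$ by at least $2t$.

No binomial coefficient decreases. Reducing $|y_i|\ge2$ by two multiplies the $i$th one by
$$\frac{T_i+|y_i|}{T_i-|y_i|+2}\ge1+\frac{|y_i|}{T_i}.$$
The weight therefore grows by a factor of at least $\prod_{k=1}^t(1+2k/T_i)\ge e^{t^2/(2T_i)}$. The map $x\mapsto x+tg$ is at most $|\mathcal G|$-to-one, so
$$\mathbb P[|y_i|\ge2K_0t]\le|\mathcal G|\,e^{-t^2/(2T_i)}.$$
It follows that $\mathbb Ey_i^{2\ell}\le KT_i^\ell$. This also holds when $T_i=0$.

For type I, $f_u-f_v$ is a single coordinate $y_i$, with $T_i=f_u+f_v$. For type II, it is a signed sum of boundedly many $y_i$ with $T_i\le f_u+f_v$, plus a term of absolute value at most $\min(K,f_u+f_v)$. This proves (a).

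*(b) and (c).* Put $\Delta_u=f_u-\mu$ and $\Psi=\sum_{u\in I}\Delta_u^{2\ell}$. After an exchange at $u,v$, the new deviations are $(\Delta_u+\Delta_v)/2\pm(f'_u-f'_v)/2$. By (a), for any fixed $\epsilon>0$, the expected sum of their $2\ell$-th powers is at most
$$2(1+\epsilon)\Big(\frac{\Delta_u+\Delta_v}2\Big)^{2\ell}+K_\epsilon(f_u+f_v)^\ell. \tag{11}$$

We average this over the pair. For independent uniform $u,v$, expand $((\Delta_u+\Delta_v)/2)^{2\ell}$ by the binomial theorem. Each mixed moment has absolute value at most $\Psi/|I|$, and the one that is linear in $\Delta_u$ vanishes. So the average is at most $(1-4^{-\ell})\Psi/|I|$. Restricting to $u\ne v$ does not increase it, since the pairs with $u=v$ average to $\Psi/|I|$.

For the second term, use $|\Delta|^\ell\le\epsilon'\Delta^{2\ell}+K_{\epsilon'}|\Delta|$ and $\sum_u|\Delta_u|\le2|I|\mu$. The average of $(f_u+f_v)^\ell$ is then at most $K\epsilon'\Psi/|I|+K_{\epsilon'}(\mu^\ell+\mu)$.

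Choose $\epsilon$ and then $\epsilon'$ sufficiently small. By (11), an exchange at a uniform pair of $I$ satisfies
$$\mathbb E\Psi'\le\Big(1-\frac{4^{-\ell}}{|I|}\Big)\Psi+K(\mu^\ell+\mu).$$
The reference law is stationary, which proves (b).

For (c), exchanges in other classes do not change $\Psi$, and initially $\Psi\le n^{2\ell+1}$. After $Kn^2$ steps, the initial value contributes at most $1$. This is at most $|I|\mu$ unless $f$ is identically zero, in which case there is nothing to prove. ∎

## References

[1] Y. Wang, J. Pu, Y. Wang, O. Kuželka. On exact sampling in the two-variable fragment of first-order logic. LICS, 2023. arXiv:2302.02730.

[2] Y. Wang, J. Pu, Y. Wang, O. Kuželka. Lifted algorithms for symmetric weighted first-order model sampling. *Artificial Intelligence*, 2024. arXiv:2308.08828.

[3] Y. Wang, T. van Bremen, Y. Wang, O. Kuželka. Domain-lifted sampling for universal two-variable logic and extensions. AAAI, 2022.

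[4] K. Zou, V. Kůla, Y. Wang, Y. Wang, Y. Chang, O. Kuželka. Practical lifted sampling for two-variable logic with counting quantifiers. arXiv:2612.16091, 2026.

[5] O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *Journal of Artificial Intelligence Research*, 2021.

[6] S. Sun, A. Klipfel, O. Kuželka, Y. Wang, Y. Chang. A fast model counting algorithm for two-variable logic with counting and modulo counting quantifiers. arXiv:2605.03391, 2026.

[7] E. Grädel, M. Otto, E. Rosen. Undecidability results on two-variable logics. *Archive for Mathematical Logic*, 1999.

[8] B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS, 2021.

[9] M. Jerrum, A. Sinclair. Fast uniform generation of regular graphs. *Theoretical Computer Science*, 1990.

[10] C. Cooper, M. Dyer, C. Greenhill. Sampling regular graphs and a peer-to-peer network. *Combinatorics, Probability and Computing*, 2007.

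[11] A. Göbel, J. Liu, P. Manurangsi, M. Pappik. Perfect sampling from rapid mixing. Preprint, 2024.

[12] P. Gao, N. Wormald. Uniform generation of random regular graphs. *SIAM Journal on Computing*, 2017.

[13] M. Hasheminezhad, B. D. McKay. Factorisation of the complete graph into spanning regular factors. arXiv:2206.12792, 2022.

[14] Y. Chen, P. Diaconis, S. Holmes, J. S. Liu. Sequential Monte Carlo methods for statistical analysis of tables. *Journal of the American Statistical Association*, 2005.

[15] I. Bezáková, A. Sinclair, D. Štefankovič, E. Vigoda. Negative examples for sequential importance sampling of binary contingency tables. *Algorithmica*, 2012.

[16] Y. Han, J. Niles-Weed. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

[17] J. Radhakrishnan. An entropy proof of Bregman's theorem. *Journal of Combinatorial Theory, Series A*, 1997.

[18] N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. *Psychometrika*, 2008.

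[19] J. E. Graver. On the foundations of linear and integer linear programming I. *Mathematical Programming*, 1975.

[20] B. D. McKay, N. C. Wormald. Uniform generation of random regular graphs of moderate degree. *Journal of Algorithms*, 1990.

[21] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[22] S. Janson. Poisson approximation for large deviations. *Random Structures & Algorithms*, 1990.

[23] R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *Journal of Algorithms*, 1989.

[24] C. Dürr, F. Guiñez, M. Matamala. Reconstructing 3-colored grids from horizontal and vertical projections is NP-hard. *SIAM Journal on Discrete Mathematics*, 2012.
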